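# A speed limit for stable formation flight on a sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the boosted Cucker–Smale system on the unit sphere, with alignment by parallel transport, quadratic attraction and logarithmic repulsion. Simulations by Choi, Kwon and Seo suggest that its solutions settle into a formation flight, which we take to mean a rigid uniform rotation. We prove that a spectrally stable flight of $N$ agents, other than a single file on a great circle, has angular speed $O(1/N)$. Moreover, it can exist only if the target speed $b$ of the boost is $O(1/N)$. This holds for boost gains outside an explicit critical set, in each of three settings: small $b$, analytic communication rates, or strong communication within a formation of limited diameter. For fixed parameters of this kind, a large ensemble therefore has no such stable flight. In the opposite direction, for every $N\ge3$ we construct exponentially stable flights that do not lie on a great circle, for the piecewise linear boost, suitable $b$ and weak repulsion.

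## 1. Introduction

A basic task of cooperative control is to bring a group of agents into a pattern and to keep that pattern while the group travels. In flat space these two requirements hardly interact. A balanced configuration remains balanced under a common translation, and the Cucker–Smale force [8] vanishes on such a motion. For self-propelled swarms, the stability of a translating flock essentially reduces to that of its shape [3, 4].

On a curved surface there is no common velocity, and velocities have to be compared by parallel transport [2, 5, 9]. Li and Spong [12] obtained stationary patterns on the sphere from attraction, repulsion and individual damping. Choi, Kwon and Seo [6] replaced the damping by a flocking operator in order to obtain moving patterns. They found that this operator still brings the agents to rest, except in special cases, and so they added a boost. The resulting system for $N\ge 3$ distinct points $x_i\in\mathbb S^2$ with velocities $v_i\in T_{x_i}\mathbb S^2$ is

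$$
\begin{aligned}
\dot x_i&=v_i,\\
\dot v_i&=-\|v_i\|^2x_i+f(\|v_i\|)v_i+\sum_{j=1}^N\frac{\psi(d_{ij})}N\big(R_{x_j\to x_i}v_j-v_i\big)
+\frac1N\sum_{j\ne i}\Big(\sigma_a-\frac{\sigma_r}{d_{ij}^2}\Big)\big(x_j-\langle x_i,x_j\rangle x_i\big).
\end{aligned}\tag{1.1}
$$

Here $d_{ij}=\|x_i-x_j\|$, and $R_{y\to x}$ is parallel transport along the shortest arc. We assume throughout that $\sigma_a\ge0$, $\sigma_r>0$, and

$$
\psi\in C^2([0,2]),\quad \psi'\le0,\quad \psi(2)=0,\quad \psi'(2)<0,\qquad f(s)=\alpha\,(1-s/b)_+^p .
$$

We call $\alpha>0$ the gain and $b>0$ the target speed, and we allow any $p\ge1$. The boost in [6] has $\alpha=2$ and $p=1$.

Simulations with six agents in [6] indicate that solutions of (1.1) converge to a formation flight, stabilized by the flocking operator. The revised version [7] shows that a nondegenerate energy minimizer with nonzero centroid cannot be rotated about its centroid axis by propulsion alone, while a triangle can be rotated about a perpendicular axis. Rotating states of other swarming models on surfaces are studied in [10, 16]. To our knowledge, it has remained open for which $N$ the system (1.1) has stable flights. This question involves all shapes and all axes, since a flying formation need not be a critical point of the potential energy.

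**Definition 1.1.** A *flight* is a solution of (1.1) with $v_i(t)=\Omega\, e\times x_i(t)$ for a fixed unit vector $e$ and a fixed $\Omega>0$. It is a *single file* if $\langle e,x_i\rangle=0$ for all $i$. It is *stable* if the linearization of (1.1) in the co-rotating frame has no eigenvalue with positive real part.

If $p=1$, the map $v\mapsto f(\|v\|)v$ has two one-sided derivatives at $\|v\|=b$. For each agent with exactly this speed we allow any convex combination of the two. The flight is called stable if at least one choice gives no such eigenvalue.

We need to exclude a few gains, at which the boost exactly balances the drag on a formation at rest. For $x,y\in\mathbb S^2$ write

$$c=\langle x,y\rangle,\qquad d=\|x-y\|,\qquad \phi(c)=\frac{\psi(d)}{1+c}.$$

The function $\phi$ extends to a continuous positive function on $[-1,1]$. For a probability measure $\mu$ on $\mathbb S^2$, set

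$$
\mathcal I_\mu=\int(I-xx^T)\,d\mu,\qquad
\mathcal D_\mu=\frac12\iint\phi(c)(1-c)\,(x+y)(x+y)^T\,d\mu(x)\,d\mu(y).
$$

**Definition 1.2.** A *static measure* is a measure with density

$$
\frac{1+a\langle n,x\rangle}{4\pi}\,\mathbf 1_{\{\langle n,x\rangle\ge t_a\}},\qquad t_a=\max\{-1,\,1-2/a\},\tag{1.2}
$$

where $n\in\mathbb S^2$, and $a\ge0$ satisfies $a\sigma_r=4\sigma_a\int\langle n,x\rangle\, d\mu$. The gain $\alpha$ is *critical* if $\det(\alpha\mathcal I_\mu-\mathcal D_\mu)=0$ for some static measure $\mu$.

If $3\sigma_r\ne4\sigma_a$, there are at most three critical gains; see Remark 4.2. We now state the main results.

**Theorem 1.** *Fix $\psi,\sigma_a,\sigma_r,p$ and a gain $\alpha$ that is not critical.*

*(i) Consider any one of the following settings.*

- *(A) The number $b_0>0$ is sufficiently small.*
- *(B) The number $b_0>0$ is arbitrary, and $s\mapsto\psi(\sqrt s)$ extends real analytically to a neighborhood of $[0,4]$.*
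- *(C) The number $b_0>0$ is arbitrary, and only flights with $\max d_{ij}\le d_0$ are considered, where $d_0<2$ is such that on $[0,d_0]$*
$$\psi(d)>2\alpha\quad\text{and}\quad\Psi(d):=2\psi(d)+d\psi'(d)-\frac{d^2}{4-d^2}\psi(d)>2\alpha .$$

*Then there is a constant $C_*$ such that, for all $N\ge3$ and $0<b\le b_0$, every stable flight that is not a single file satisfies*

$$\Omega+b\le \frac{C_*}N .$$

*In particular, no such flight exists when $N>C_*/b$.*

*(ii) Every stable single file satisfies $1+\Omega\ge c_*\sqrt N$, where $c_*>0$ is independent of $N$ and $b$.*

**Corollary 1.1.** *In setting (A) or (B) of Theorem 1, let $b\le b_0$, $N>C_*/b$ and $\alpha>\frac14\max_{[0,2]}d^2\psi(d)$. Then for almost every initial datum the solution does not converge modulo rotations to any state, with two possible exceptions:*

- *a single file with $1+\Omega\ge c_*\sqrt N$;*
- *if $p=1$, a state in which some agent has speed exactly $b$.*

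For fixed $N$, the flocking operator does stabilize small formations. Their shapes are governed by the planar energy

$$
E_\nu(q)=\frac12\sum_{i=1}^N\big((q_i^1)^2+\nu(q_i^2)^2\big)-\sum_{i<j}\log\|q_i-q_j\|,\qquad q_i=(q_i^1,q_i^2)\in\mathbb R^2,
$$

where the first axis is the direction of flight.

**Theorem 2.** *Let $p=1$, $\alpha,b,\sigma_a>0$ and $\nu=1+b^2/\sigma_a$. Suppose that $E_\nu$ has a non-collinear critical point $q^*$ with positive definite Hessian. If $\sigma_r=N\sigma_a\varepsilon^2$ and $\varepsilon>0$ is sufficiently small, then (1.1) has a stable flight that does not lie on a great circle. Its shape is $\varepsilon q^*+O(\varepsilon^2)$ and its speeds are $b+O(\varepsilon)$. Every solution starting sufficiently near it converges exponentially to a rotated copy of it.*

*For every $N\ge3$, such a point $q^*$ exists when $b^2$ is slightly smaller than $(N-2)\sigma_a$.*

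**Remark 1.2.**

1. Setting (B) includes $\psi(d)=\kappa(4-d^2)$ for any $\kappa>0$. For the choice $\psi(d)=2(\exp(2-d)-1)$, $\alpha=2$ of [6], the inequalities in (C) hold with $d_0=0.7$.
2. The constant $C_*$ comes from a compactness argument. We do not estimate it, and we do not claim that the order $1/N$ is attained. Theorem 1 does not conflict with simulations at $N=6$.

The mechanism behind Theorem 1 is as follows. On a rigidly rotating formation, the boost and the flocking operator exert a force field whose curl has size $\Omega$. A continuum with logarithmic repulsion cannot resist this shear, and a stable configuration of $N$ points can resist only a shear of size $1/N$.

The main difficulty is to extract geometric information from stability, because the linearization is not symmetric. We do so with a dimension-free matrix inequality, one step of which follows Kahan [11]. We also use smeared charges and the stress tensor. These are standard tools for limits of critical points of conservative Coulomb-type problems [13, 14]. A planar Coulomb gas under a linear non-conservative force is studied in the physics paper [17].

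Section 2 derives the equations of a flight and its linearization. Section 3 bounds the shear that a stable formation can bear. Theorem 1 and its corollary are proved in Section 4, and Theorem 2 in Section 5. Section 6 is a summary.

**Notation.**

- Differential operators are those of $\mathbb S^2$. We put $J\xi=x\times\xi$ for $\xi\in T_x\mathbb S^2$, and $\operatorname{curl}W=-\operatorname{div}(JW)$.
- We write $\ell_j(x)=\log\|x-x_j\|$, so that $\Delta\ell_j=2\pi\delta_{x_j}-\frac12$.
- For a flight, $h(x)=\langle e,x\rangle$, $K(x)=e\times x$, $\tau=\Omega/b$, $\bar x=\frac1N\sum x_i$ and $\mu_N=\frac1N\sum\delta_{x_i}$.
- In Sections 2–4, constants $C$ do not depend on $N$ or on $b\in(0,b_0]$.

## 2. Elementary properties of formation flights

We first compute the flocking operator on a rigid rotation.

**Lemma 2.1.** *We have*

$$
k(x,y):=\psi(d)\big(R_{y\to x}K(y)-K(x)\big)=\phi(c)\,\big(h(x)+h(y)\big)\,x\times y,\tag{2.1}
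$$

$$
\operatorname{curl}_xk=-\Big(\psi+\frac d2\psi'\Big)\big(h(x)+h(y)\big)+\phi(c)\big(h(y)-c\,h(x)\big).\tag{2.2}
$$

*The kernel $k$ is $C^{1,1}$ on $\mathbb S^2\times\mathbb S^2$. The map $\psi(d)R_{y\to x}$ is Lipschitz, and it is $C^1$ off the diagonal.*

*Proof.* Identity (2.1) is linear in $e$, and it is immediate for $e=x$, $e=y$ and $e=x\times y$. Since $x\times y=J\nabla_xc$, formula (2.2) follows from

$$\operatorname{div}(\phi\nabla c)=\frac{d}{dc}\big((1-c^2)\phi\big)=-\psi-\frac d2\psi',\qquad\langle\nabla h,\nabla c\rangle=h(y)-c\,h(x).$$

Near the diagonal, $k$ is $C^{1,1}$ because $z\mapsto\psi(\|z\|)z$ is. Near an antipodal pair, put $z=x+y$. Then

$$R_{y\to x}v=v-2\frac{\langle z,v\rangle}{\|z\|^2}z,\qquad k=2\psi(d)\frac{\langle e,z\rangle\, x\times z}{\|z\|^2}.$$

The factor $\psi(d)=\psi(\sqrt{4-\|z\|^2})$ is $C^2$ in $z$ and is $O(\|z\|^2)$. Its product with a smooth function that is homogeneous of degree zero is therefore $C^{1,1}$. ∎

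Hence (1.1) is locally well posed. Let

$$\mathcal E=\frac1{2N}\sum_i\|v_i\|^2+\frac1{2N^2}\sum_{i<j}\big(\sigma_ad_{ij}^2-\sigma_r\log d_{ij}^2\big).$$

The symmetrization in [6] gives

$$
\frac{d\mathcal E}{dt}=\frac1N\sum_if(\|v_i\|)\|v_i\|^2-\frac1{2N^2}\sum_{i,j}\psi(d_{ij})\|R_{x_j\to x_i}v_j-v_i\|^2\le\alpha b^2.\tag{2.3}
$$

Thus solutions are global and free of collisions.

In a flight, the tangential acceleration of an agent is $\Omega^2h\nabla h$. By (2.1), the equations of a flight are

$$
F(x_i)+\frac{\sigma_r}N\sum_{j\ne i}\nabla\ell_j(x_i)=0,\qquad i=1,\dots,N,\tag{2.4}
$$

where

$$
F=\nabla\Big(\sigma_a\langle\bar x,x\rangle-\frac{\Omega^2}2h^2\Big)+\Omega\,\Phi_{\mu_N,\tau},\qquad
\Phi_{\mu,\tau}=\alpha(1-\tau\|K\|)_+^p\,K+\int k(\cdot,y)\,d\mu(y).
$$

The Lipschitz constant of $v\mapsto f(\|v\|)v$ does not depend on $b$. Hence $\Phi_{\mu,\tau}$ is bounded in $W^{1,\infty}$, uniformly in $\mu$ and $\tau$.

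**Lemma 2.2.** *For every flight and every $e'\in\mathbb R^3$,*

$$
\alpha\int(1-\tau\|K\|)_+^p\langle K,e'\times x\rangle\,d\mu_N-\langle\mathcal D_{\mu_N}e,e'\rangle=\Omega\int h\,\langle e,e'\times x\rangle\,d\mu_N.\tag{2.5}
$$

*In particular,*

$$
\alpha\int(1-\tau\|K\|)_+^p\|K\|^2d\mu_N=\frac12\iint\phi(c)(1-c)\big(h(x)+h(y)\big)^2d\mu_N\,d\mu_N.\tag{2.6}
$$

*Proof.* Pair (2.4) with $e'\times x_i$ and sum over $i$. Attraction and repulsion drop out by rotation invariance. In the flocking term, use $\langle x\times y,e'\times x\rangle=\langle e',cx-y\rangle$ and symmetrize in $x,y$. Taking $e'=e$ gives (2.6). ∎

**Lemma 2.3.** *For each $b_0$, the angular speeds of all flights with $N\ge 3$ and $b\le b_0$ that are not single files are uniformly bounded.*

*Proof.* Suppose that $\Omega\to\infty$ along a sequence of such flights. Then $\tau\to\infty$. Write $h_i=h(x_i)$.

The right side of (2.6) is positive. Otherwise $h_i+h_j=0$ for all $i\ne j$, which for $N\ge3$ forces a single file. The left side is at most $\alpha\tau^{-2}\mu_N(\{\tau\|K\|<1\})$. Hence some agent satisfies $\tau\|K(x_i)\|<1$ and

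$$\int(1-\langle x_i,y\rangle)\big(h_i+h(y)\big)^2d\mu_N(y)\le C\tau^{-2}.$$

This agent approaches $\pm e$. Thus $\int(1-h^2)^2d\mu_N\to0$, and so $\int h^2d\mu_N\to1$.

Now pair (2.4) with $V=-h\nabla h=h^2x-he$ and average over $i$. Note that $V\to0$ in $L^2(\mu_N)$. The centrifugal term contributes $\Omega^2\int\|V\|^2d\mu_N\ge0$, the boost contributes zero, and the attraction contributes $o(1)$. The flocking term also contributes $o(1)$, because (2.1) and (2.6) give $\Omega^2\iint\|k\|^2d\mu_Nd\mu_N\le Cb^2$.

The repulsion contributes $\frac{\sigma_r}{2N^2}\sum_{i\ne j}T_{ij}$, where

$$
T_{ij}=\frac{\langle x_i-x_j,V(x_i)-V(x_j)\rangle}{d_{ij}^2}=\frac{h_i^2+h_j^2}2-\frac{(h_i-h_j)^2}{d_{ij}^2}\ge\frac{h_i^2+h_j^2}2+\frac{(h_i+h_j)^2}4-1.
$$

The last step is Bessel's inequality for the orthogonal vectors $x_i\pm x_j$. Therefore

$$\frac1{N^2}\sum_{i\ne j}T_{ij}\ge\frac32\int h^2d\mu_N-1-\frac1N\ge\frac16-o(1).$$

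The contributions cannot sum to zero, which is a contradiction. ∎

Let $H$ be the Riemannian Hessian of $-\frac{\sigma_r}N\sum_{i<j}\log d_{ij}$ on $(\mathbb S^2)^N$, and let $\delta_i=\min_{j\ne i}d_{ij}$.

**Lemma 2.4.** *The linearization at a flight has the form $\ddot\xi+D\dot\xi+(H+B)\xi=0$, with operator norms $\|D\|\le C(1+\Omega)$ and $\|B\|\le C(1+\Omega)^2$. Moreover, with $J$ acting on each agent,*

$$
H+J^THJ=\frac{\sigma_r(N-1)}{2N}I,\qquad\operatorname{tr}H^2\ge\sum_i\|H_{ii}\|^2+\frac{\sigma_r^2}{N^2}\sum_i\delta_i^{-4}.\tag{2.7}
$$

*Proof.* In co-rotating positions $y_i$, the velocity is $\dot y_i+\Omega K(y_i)$, and the tangential acceleration is $\nabla_t\dot y_i+2\Omega hJ\dot y_i+\Omega^2h\nabla h$. Each term other than the repulsion is either a one-agent term or an average of pair terms. By Lemma 2.1, these terms have Lipschitz constants $C(1+\Omega)$ in the velocities and $C(1+\Omega)^2$ in the positions. This gives the bounds on $D$ and $B$, for every choice allowed in Definition 1.1.

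Since $\Delta\ell_j=-\frac12$ away from $x_j$, we have $\operatorname{tr}H_{ii}=\sigma_r(N-1)/(2N)$. Differentiating $\log\|x-y\|$ once in each variable shows that, for $i\neq j$, the block $H_{ij}$ is $\sigma_r/(Nd_{ij}^2)$ times the reflection of $\mathbb R^3$ that exchanges $x_j$ and $x_i$. This reflection maps $T_{x_j}\mathbb S^2$ isometrically to $T_{x_i}\mathbb S^2$ and anticommutes with $J$. Both statements in (2.7) follow. ∎

## 3. Spectral stability and the shear strength of a formation

By (2.7), the spectrum of $H$ is nearly symmetric about zero. The next lemma shows that bounded nonsymmetric terms cannot stabilize such a matrix unless its eigenvalues are bounded in mean square.

**Lemma 3.1.** *Let $H,D,B,J$ be real $n\times n$ matrices, with $H$ symmetric and $J$ orthogonal. Suppose that*

$$\|D\|\le L,\qquad\|B\|\le L^2,\qquad\|H+J^THJ\|\le L^2,$$

*and that all roots of $\det(\lambda^2+\lambda D+H+B)$ satisfy $\operatorname{Re}\lambda\le0$. Then $\operatorname{tr}H^2\le CnL^4$, with an absolute constant $C$.*

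*Proof.* By scaling we may take $L=1$. We write $\|\cdot\|_q$ for Schatten norms. Put $S=(I+|H|)^{1/2}$ and $T=\operatorname{tr}S^4\ge n$. The roots $\lambda_k=a_k+ib_k$ are the eigenvalues of $M=M_0+E$, where

$$
M_0=\begin{pmatrix}0&S\\-HS^{-1}&0\end{pmatrix},\qquad E=\begin{pmatrix}0&0\\-BS^{-1}&-D\end{pmatrix}.
$$

We have $M_0^2=(-H)\oplus(-H)$, $\|M_0\|_4^4\le2T$ and $\|E\|\le2$. Weyl's inequality gives $\sum|\lambda_k|^4\le\|M\|_4^4\le CT$.

*Step 1: the real parts.* Pair $\lambda_k^2+\lambda_kD+H+B$ with a unit null vector and take imaginary parts. This gives $2|a_kb_k|\le|\lambda_k|+1$, and hence

$$|\operatorname{Re}\lambda_k^5-a_k^5|\le15\,|a_kb_k|\,|\lambda_k|^3\le C(1+|\lambda_k|^4).$$

We have $\operatorname{tr}M_0^5=0$, and every other term in the expansion of $M^5$ has at most four factors $M_0$. Hölder's inequality therefore gives $|\operatorname{tr}M^5|\le CT$. Since all $a_k\le0$, it follows that $\sum|a_k|^5\le CT$. Thus

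$$\sum_k a_k^4\le Cn^{1/5}T^{4/5}.$$

*Step 2: comparison with $H$.* Write $M^2=M_0^2+E'$. Then

$$\|E'\|_2^2\le C\operatorname{tr}S^2\le C(nT)^{1/2}\le Cn^{1/5}T^{4/5}.$$

As in [11], choose an orthonormal basis in which $M^2=\operatorname{diag}(\lambda_k^2)+U$ with $U$ strictly upper triangular. Comparing skew-Hermitian parts gives $\|U\|_2\le\sqrt2\|E'\|_2$. Comparing Hermitian parts then gives

$$\|M_0^2-\operatorname{diag}(\operatorname{Re}\lambda_k^2)\|_2\le2\|E'\|_2.$$

For Hermitian $Y$, the norm $\|Y_+\|_2$ of the positive part is the distance from $Y$ to the negative semidefinite cone, so it is 1-Lipschitz in $Y$. Since $\operatorname{Re}\lambda_k^2\le a_k^2$, we obtain $\|(-H)_+\|_2^2\le Cn^{1/5}T^{4/5}$. Also,

$$\|H_+\|_2=\|(J^THJ)_+\|_2\le\|(-H)_+\|_2+\sqrt n.$$

Therefore $T\le2n+2\operatorname{tr}H^2\le Cn^{1/5}T^{4/5}$, that is, $T\le Cn$. ∎

By Lemmas 2.4 and 3.1, every stable flight satisfies

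$$\operatorname{tr}H^2\le CN(1+\Omega)^4.\tag{3.1}$$

For the rest of this section we consider stable flights with $\Omega\le C$. Since (3.1) controls only averages, we give each agent its own length scale:

$$
S_i=\sum_{j\ne i}d_{ij}^{-3},\qquad\Lambda_i=1+\|H_{ii}\|+\frac{S_i^{2/3}}N,\qquad r_i=\frac1{4\sqrt{N\Lambda_i}}.
$$

Then $r_i\le\delta_i/4$, so the geodesic discs $\mathbb B_i$ with centers $x_i$ and radii $r_i$ are disjoint. Let $\eta_i$ be a radial cutoff at scale $r_i$, supported in $\mathbb B_i$ and equal to one on the concentric disc of half the radius. Define the regularized total force

$$G=F+\frac{\sigma_r}N\sum_i(1-\eta_i)\nabla\ell_i.$$

Each summand is a gradient. Hence

$$
\operatorname{div}G=\rho-\beta,\qquad\operatorname{curl}G=\gamma:=\Omega\operatorname{curl}\Phi_{\mu_N,\tau},\qquad\beta:=\frac{\sigma_r}2-\operatorname{div}F.\tag{3.2}
$$

Here $\rho=\sum\rho_i$, where $\rho_i$ is radial, is supported in $\mathbb B_i$, and has integral $2\pi\sigma_r/N$.

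**Lemma 3.2.** *We have $\sum\Lambda_i^2\le CN$ and $G(x_i)=0$. On $\mathbb B_i$,*

$$\|G\|\le Cr_i\Lambda_i,\qquad|\rho|+r_i\|\nabla\rho\|\le C\Lambda_i.\tag{3.3}$$

*Moreover, $\|\rho\|_{L^3}+\|G\|_{W^{1,3}}\le C$.*

*Proof.* The sets $\{\|x-x_j\|<\delta_j/2\}$ are disjoint. For $j\neq i$, we have $d_{ij}/2\le\|x-x_i\|\le3d_{ij}/2$ on the $j$th set. Comparison with an integral gives $\sum_{j\ne i}\delta_j^2d_{ij}^{-3}\le C/\delta_i$. By Hölder's inequality,

$$S_i^{4/3}\le C\delta_i^{-1/3}\sum_{j\ne i}\delta_j^{-2/3}d_{ij}^{-3}.$$

Sum over $i$, and use $\delta_i^{-1/3}\delta_j^{-2/3}\le\frac13\delta_i^{-1}+\frac23\delta_j^{-1}$ and the symmetry of $d_{ij}$. We get

$$\sum S_i^{4/3}\le C\sum\delta_i^{-1}S_i\le C\Big(\sum\delta_i^{-4}\Big)^{1/4}\Big(\sum S_i^{4/3}\Big)^{3/4}.$$

Thus $\sum S_i^{4/3}\le C\sum\delta_i^{-4}$, and (2.7) and (3.1) give $\sum\Lambda_i^2\le CN$.

Let $g_i=F+\frac{\sigma_r}N\sum_{j\ne i}\nabla\ell_j$. By (2.4), $g_i(x_i)=0$. On $\mathbb B_i$ we have

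$$\|\nabla g_i\|\le C+\|H_{ii}\|+Cr_iS_i/N\le C\Lambda_i,\qquad G=g_i+\frac{\sigma_r}N(1-\eta_i)\nabla\ell_i.$$

Since $1/(Nr_i^2)=16\Lambda_i$, this proves (3.3). Finally,

$$\int|\rho|^3\le C\sum r_i^2\Lambda_i^3\le\frac CN\sum\Lambda_i^2\le C.$$

The bound on $G$ follows from (3.2) and the Calderón–Zygmund estimate, as $\mathbb S^2$ has no nonzero harmonic vector field. ∎

The following proposition is the quantitative part of the speed limit.

**Proposition 3.3.** *Consider stable flights with $N\to\infty$ and $\Omega\le C$. Suppose that on a fixed small disc $\mathbb B(R_0)$,*

$$\|F\|_{W^{2,\infty}}\le C,\qquad\beta\ge c_0>0,\qquad G\to0\ \text{ uniformly}.$$

*Then, for each smooth $\chi$ supported in the concentric disc $\mathbb B(R_0/2)$ and for large $N$,*

$$\Big|\int\chi\,\gamma\Big|\le\frac{C_\chi}N.$$

*Proof. Step 1: an $L^2$ bound on $G$.* Put $w=\|G\|^2$. The connection Laplacian satisfies $\Delta G=\nabla\operatorname{div}G+J\nabla\operatorname{curl}G+G$. Hence, on $\mathbb B(R_0)$,

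$$\tfrac12\Delta w\ge\tfrac12(\rho-\beta)^2-w^{1/2}\big(C+\|\nabla\rho\|\big).$$

Multiply by $2w$, and use $(\rho-\beta)^2\ge\frac12c_0^2-\rho^2$ and Young's inequality. This gives

$$
\|\nabla w\|^2+\tfrac14c_0^2w\le\tfrac12\Delta(w^2)+Cw^2+\mathcal R,\qquad\mathcal R=w\rho^2+2w^{3/2}\|\nabla\rho\|.
$$

By Lemma 3.2,

$$\int\mathcal R\le C\sum r_i^4\Lambda_i^4\le CN^{-2}\sum\Lambda_i^2\le C/N.$$

Let $I(r)=\int_{\mathbb B(r)}(w+\|\nabla w\|^2)$. Integration against a cutoff gives

$$
I(r)\le\frac C{(R-r)^2}\int_{\mathbb B(R)}w^2+\frac CN,\qquad \frac{R_0}2\le r<R\le R_0.
$$

In particular, $I(3R_0/4)\to0$. When $I(R)\le1$, Nash's inequality on $\mathbb B(R)$ gives

$$\int w^2\le C\|w\|_{L^1}\big(\|\nabla w\|_{L^2}+\|w\|_{L^1}\big)\le CI(R)^{3/2}.$$

For large $N$, the numbers $I_m=I(R_0/2+2^{-m-2}R_0)$, $m\ge0$, therefore satisfy

$$I_{m+1}\le C_14^mI_m^{3/2}+C_1/N.$$

Suppose that $I_m>2C_1/N$ for all $m$. Then $I_{m+1}\le2C_14^mI_m^{3/2}$. Since $I_0$ is small, De Giorgi's iteration gives $I_m\to0$ as $m\to\infty$, a contradiction. Hence

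$$\int_{\mathbb B(R_0/2)}\|G\|^2\le \frac CN.\tag{3.4}$$

*Step 2: the stress identity.* The tensor $\mathcal T=G\otimes G-\frac12\|G\|^2I$ satisfies

$$\operatorname{div}\mathcal T=(\operatorname{div}G)G+(\operatorname{curl}G)JG=\rho G-(\beta-\gamma J)G.$$

Test this with $V=(\beta+\gamma J)^{-1}J\nabla\chi$, which is bounded in $W^{1,\infty}$. We obtain

$$-\int\chi\gamma=\int\langle G,J\nabla\chi\rangle=\sum_i\int\rho_i\langle G,V\rangle+\int\mathcal T:\nabla V.$$

The last term is $O(1/N)$ by (3.4). It remains to show that each summand is $O(N^{-2})$. For large $N$, only discs $\mathbb B_i\subset\mathbb B(R_0)$ contribute. Note that $\int|\rho_i|\le C/N$.

Let $K_i(x)=(x_i\times V(x_i))\times x$, a rotation field that equals $V$ at $x_i$. By (3.3), replacing $V$ by $K_i$ changes the summand by at most $CN^{-1}r_i^2\Lambda_i\le CN^{-2}$.

The function $\langle(1-\eta_i)\nabla\ell_i,K_i\rangle$ has mean zero on circles about $x_i$, because $K_i$ is divergence free. The function $\langle g_i,K_i\rangle$ vanishes at $x_i$. Its Laplacian is bounded on $\mathbb B_i$, because $K_i$ commutes with $\Delta$ and so each $\langle\nabla\ell_j,K_i\rangle$ with $j\ne i$ is harmonic there. Its means on circles about $x_i$ are therefore $O(r_i^2)=O(1/N)$. Since $\rho_i$ is radial, the summand is $O(N^{-2})$. ∎

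## 4. Limit configurations and the speed limit

To apply Proposition 3.3 we need a disc that is filled by the limiting formation. The next lemma provides it.

**Lemma 4.1.** *Let $\mu$ be a probability measure with an $L^3$ density and centroid $m$. Suppose that $U\in W^{2,3}(\mathbb S^2)$ satisfies*

$$\Delta U=2\pi\sigma_r\mu-\frac{\sigma_r}2-2\sigma_a\langle m,x\rangle,\qquad\nabla U=0\ \text{ on }\Sigma=\operatorname{supp}\mu.$$

*Then $\mu$ is a static measure.*

*Proof.* Write $m=\|m\|n$, $a=4\sigma_a\|m\|/\sigma_r$ and $t=\langle n,x\rangle$. The derivative of a Sobolev function vanishes almost everywhere on its zero set. Thus $\Delta U=0$ almost everywhere on $\Sigma$, and $\mu$ has density $\frac{1+at}{4\pi}\mathbf 1_\Sigma$. In particular, $\Sigma$ does not meet the connected open set $\{1+at<0\}$.

The continuous function $\langle\nabla U,n\times x\rangle$ vanishes on $\Sigma$ and is harmonic outside $\Sigma$. By the maximum principle it is zero. Hence $U$ and $\mu$ are invariant under rotations about $n$.

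Each component of $\mathbb S^2\setminus\Sigma$ is therefore a zone or a cap, with $\nabla U=0$ on its boundary. By the divergence theorem, $1+at$ has integral zero over it. So every component meets $\{1+at<0\}$, and hence contains that set. If $a\le1$, there is no component. If $a>1$, there is exactly one, of the form $\{t<t_0\}$ with $\int_{-1}^{t_0}(1+at)\,dt=0$. This gives $t_0=1-2/a$. ∎

**Remark 4.2.** For the density (1.2), the integral $\int\langle n,x\rangle d\mu$ equals $a/3$ if $a\le1$, and $(7+4t_a+t_a^2)/12$ if $a>1$. Suppose that $3\sigma_r\ne4\sigma_a$. Then, up to rotation, the static measures are the uniform measure and, when $3\sigma_r<4\sigma_a$, one measure on the cap with

$$(1+t_a)^3=8-6\sigma_r/\sigma_a.$$

By symmetry, the first gives one critical gain and the second gives at most two. The ratio $4/3$ agrees with the large-$N$ limit of the polarization threshold in [7].

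**Proof of Theorem 1.** For a single file, $\sum\delta_i\le2\pi$, so $\sum\delta_i^{-4}\ge N^5/(2\pi)^4$. Part (ii) now follows from (2.7) and (3.1).

Suppose that (i) fails. Then there is a sequence of stable flights, none of them a single file, such that

$$N(\Omega+b)\to\infty.\tag{4.1}$$

In setting (A) we may choose it with $b\to0$. In settings (B) and (C) we have $b\le b_0$. By Lemma 2.3, $\Omega$ is bounded, so $N\to\infty$. We rotate the flights so that $e$ is fixed. By Lemma 3.2, along a subsequence,

$$\mu_N\rightharpoonup\mu,\qquad\Omega\to\Omega_\infty,\qquad\tau\to\tau_\infty\in[0,\infty],\qquad G\to G_\infty\in W^{1,3}\ \text{ uniformly}.$$

Since $\rho\rightharpoonup2\pi\sigma_r\mu$, the measure $\mu$ has an $L^3$ density. Since $G(x_i)=0$, we have $G_\infty=0$ on $\Sigma=\operatorname{supp}\mu$. If $\Omega_\infty=0$, then $G_\infty$ is a gradient by (3.2), and Lemma 4.1 shows that $\mu$ is static.

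*Step 1: $0<\tau_\infty<\infty$.* The right side of (2.6) has a positive limit, because $\mu$ is absolutely continuous. The left side is at most $\alpha\tau^{-2}$. Hence $\tau_\infty<\infty$.

If $\tau_\infty=0$, then $\Omega_\infty=0$ and $\mu$ is static. Passing to the limit in (2.5) gives $(\alpha\mathcal I_\mu-\mathcal D_\mu)e=0$. This is impossible, since $\alpha$ is not critical.

Put $\Phi=\Phi_{\mu,\tau_\infty}$ and $\mathcal Z=\{0<\tau_\infty\|K\|<1\}$. Then $\Phi_{\mu_N,\tau}\to\Phi$ uniformly, and (2.6) gives $\mu(\mathcal Z)>0$. Write $s=\|K\|=\sqrt{1-h^2}$. Using $K=-J\nabla h$, we find that on $\mathcal Z$

$$
\operatorname{curl}\Phi=P(h)+A,\qquad P(h)=\alpha h\,(1-\tau_\infty s)^{p-1}\big(2-(p+2)\tau_\infty s\big),\qquad A=\int\operatorname{curl}_xk\,d\mu(y).
$$

Near the poles $\pm e$ we have $P(h)=\pm\alpha(2-3p\tau_\infty s)+O(s^2)$. Thus $P(h)$ has a conical singularity at each pole. It is real analytic on $\mathcal Z$, and every component of $\mathcal Z$ contains a punctured neighborhood of a pole. Consequently:

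$(\ast)$ *$P(h)$ does not agree with a real analytic function on $\mathbb S^2$ on any subset of $\mathcal Z$ of positive area.*

*Step 2: $\Omega_\infty=0$.* In setting (A) this follows from $\Omega=\tau b$. In the other settings, suppose that $\Omega_\infty>0$. We have $\operatorname{curl}G_\infty=\Omega_\infty\operatorname{curl}\Phi$, and $\nabla G_\infty=0$ almost everywhere on $\Sigma$. Hence $\operatorname{curl}\Phi=0$ holds $\mu$-almost everywhere.

In setting (B), $\phi$ is real analytic near $[-1,1]$, so $A$ is real analytic on $\mathbb S^2$. This contradicts $(\ast)$.

In setting (C), we use that $hP(h)\le2\alpha h^2$ on $\mathcal Z$, and that $\operatorname{curl}\Phi=A$ almost everywhere outside $\mathcal Z$. Put $h_\pm=\frac12(h(x)\pm h(y))$. Multiplying (2.2) by $h(x)$ and symmetrizing, we get

$$
0=\int h\operatorname{curl}\Phi\,d\mu\le\iint\Big[\big(2\alpha-\Psi(d)\big)h_+^2+\big(2\alpha-\psi(d)\big)h_-^2\Big]d\mu\,d\mu<0.
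$$

This is again a contradiction. Thus $\Omega_\infty=0$, and $\mu$ has the form (1.2). If $\mu$ is uniform, we choose $n=e$.

*Step 3: $\operatorname{curl}\Phi$ does not vanish identically on $\mathcal O=\mathcal Z\cap\operatorname{int}\Sigma$.* This open set is nonempty, since $\mu(\mathcal Z)>0$. Suppose that $P(h)=-A$ on $\mathcal O$.

If $e=\pm n$, then $\mathcal O$ contains a punctured neighborhood of the pole $n$. The kernel $\operatorname{curl}_xk$ is uniformly Lipschitz in $x$, and it is differentiable for $x\ne\pm y$. By dominated convergence, $A$ is differentiable at $n$. This contradicts the conical singularity of $P(h)$.

Now let $e\ne\pm n$. For $x\neq\pm n$, the measure $\mu$ is symmetric about the plane spanned by $x$ and $n$. So every integral of the form $\int\varphi(c)\,y\,d\mu(y)$ lies in that plane. By (2.2) and invariance under rotations about $n$,

$$A(x)=A_1(\langle n,x\rangle)\,h(x)+A_2(\langle n,x\rangle)\,\langle e,n\rangle$$

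for some functions $A_1,A_2$. Take an arc in $\mathcal O$ of a circle $\langle n,x\rangle=\text{const}$. On this arc $h$ is not constant, and $A$ is an affine function of $h$. Then $P$ is affine on an interval, which contradicts $(\ast)$.

*Step 4: conclusion.* By Step 3, there is a closed disc in $\mathcal O$ on which $\operatorname{curl}\Phi$ does not vanish and $1+a\langle n,x\rangle>0$. On this disc, $F$ is bounded in $W^{2,\infty}$ by Lemma 2.1. Also, $G\to0$ and $\beta\to\frac{\sigma_r}2(1+a\langle n,x\rangle)$ uniformly there.

We apply Proposition 3.3 with a nonzero $\chi\ge0$ and obtain

$$\Omega\,\Big|\int\chi\operatorname{curl}\Phi_{\mu_N,\tau}\Big|\le\frac CN.$$

The integral converges to $\int\chi\operatorname{curl}\Phi\ne0$. Hence $\Omega\le C/N$, and $b=\Omega/\tau\le C/N$ by Step 1. This contradicts (4.1). ∎

**Proof of Corollary 1.1.** The group $SO(3)$ acts freely on states with $N\ge3$ distinct positions, so (1.1) descends to the quotient manifold. The limit of a convergent trajectory in the quotient is an equilibrium there, and hence is a flight or a state of rest.

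At a state of rest, the linearization is $\ddot\xi+(\mathcal L-\alpha)\dot\xi+\mathcal H\xi=0$. Here $-\mathcal L$ is the flocking operator, $\mathcal H$ is $N$ times the Hessian of the potential energy, and both are symmetric. For $\xi=(e'\times x_i)_i$ we have $\mathcal H\xi=0$ and

$$\langle(\mathcal L-\alpha)\xi,\xi\rangle=N\langle(\mathcal D_{\mu_N}-\alpha\mathcal I_{\mu_N})e',e'\rangle.$$

This is negative for some $e'$, because

$$\operatorname{tr}\mathcal D_{\mu_N}=\frac12\iint d^2\psi(d)\,d\mu_N\,d\mu_N<2\alpha=\alpha\operatorname{tr}\mathcal I_{\mu_N}.$$

The symmetric matrix $\lambda^2+\lambda(\mathcal L-\alpha)+\mathcal H$ thus has a negative eigenvalue for small $\lambda>0$. It is positive definite for large $\lambda$, so it is singular for some $\lambda>0$.

Together with Theorem 1, this shows that every possible limit, other than the listed exceptions, has an eigenvalue with positive real part. The directions along the group orbit carry only the eigenvalues $0,\pm i\Omega$, so the unstable eigenvalue persists in the quotient. The vector field is $C^1$ near these equilibria.

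By the center-stable manifold theorem [15, Theorem III.7], each of them has a neighborhood in which the points whose forward orbits stay in the neighborhood form a null set. Countably many such neighborhoods cover all these equilibria. A trajectory that converges to one of them lies in one of the corresponding null sets at some integer time. The flow maps are locally bi-Lipschitz, so the initial data of these trajectories form a null set. ∎

## 5. Stable flight of small formations

We first produce the required shapes, as zigzags that bifurcate from a straight line. The equilibrium property of Hermite zeros is due to Stieltjes, and the integer spectrum below is classical [1].

**Lemma 5.1.** *Let $N\ge3$. If $\nu$ is slightly smaller than $N-1$, then $E_\nu$ has a non-collinear critical point with positive definite Hessian.*

*Proof.* Identify $q_j$ with $z_j\in\mathbb C$. Let $P_k$ be the Hermite polynomials, so that $P_k''-2zP_k'+2kP_k=0$. Let $a=(a_1,\dots,a_N)$ be the ordered zeros of $P_N$. Near $a$,

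$$E_\nu=\operatorname{Re}W+\frac{\nu+1}2\|\operatorname{Im}z\|^2,\qquad W=\frac12\sum z_j^2-\sum_{i<j}\log(z_j-z_i).$$

If $z(t)$ denotes the zeros of $P=P_N+tP_{N-k}$, the differential equation gives

$$\partial_jW(z(t))=z_j-\frac{P''(z_j)}{2P'(z_j)}=kt\,z_j'(t).\tag{5.1}$$

Hence $a$ is critical, and $A=W''(a)$ has eigenvalues $k=1,\dots,N$ with eigenvectors $(P_{N-k}(a_j)/P_N'(a_j))_j$. These vectors are odd under $j\mapsto N+1-j$ for even $k$, and even for odd $k$. The eigenvector for $k=2$ is parallel to $a$.

The Hessian of $E_\nu$ at $a$ is $A\oplus(\nu+1-A)$. At $\nu=N-1$ it is nonnegative, with kernel spanned by $iu$, where $u_j=-1/P_N'(a_j)$. Since $E_\nu$ is invariant under conjugation, Lyapunov–Schmidt reduction along $a+isu$ gives the even function

$$
\text{const}+\tfrac12(\nu+1-N)\|u\|^2s^2+Qs^4+O(s^6),\qquad Q=\tfrac1{24}W^{(4)}[u,u,u,u]-\tfrac18\langle y,A^{-1}y\rangle,
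$$

where $y=W'''[u,u,\cdot]$. If $Q>0$, there are nondegenerate local minimizers with small $s\ne0$ for $\nu$ slightly below $N-1$. They are not collinear, because the $u_j$ alternate in sign. It remains to prove that $Q>0$.

The differential equation gives

$$
\frac{P_N(a_j+\xi)}{P_N'(a_j)}=\xi+a_j\xi^2+\frac{2a_j^2+1-N}3\xi^3+\frac{2a_j^3+(3-2N)a_j}6\xi^4+O(\xi^5).\tag{5.2}
$$

For $k=N$ it follows that $z(t)=a+tu+t^2\zeta+t^3\theta+O(t^4)$, with

$$\zeta_j=-a_ju_j^2,\qquad\theta_j=\tfrac13(4a_j^2+N-1)u_j^3.$$

The orders $t^2$ and $t^3$ of (5.1) give

$$y=2(2N-A)\zeta,\qquad\langle y,\zeta\rangle+\tfrac16W^{(4)}[u,u,u,u]=2N\langle\theta,u\rangle.$$

Substituting into the formula for $Q$, we obtain

$$
\frac{6Q}N=(N-1)\sum u_j^4+10\|\zeta\|^2-12N\langle A^{-1}\zeta,\zeta\rangle.\tag{5.3}
$$

For $N=3$ we have $a=\sqrt{3/2}\,(-1,0,1)$, $u\parallel(1,-2,1)$ and $A\zeta=2\zeta$. The right side of (5.3) is then a positive multiple of $36+30-54>0$.

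Let $N\ge4$, and put $\kappa=\|\zeta\|^2/\sum u_j^4$. The residues of $z/P_N(z)^4$ sum to zero. By (5.2), this says

$$\sum_ju_j^4\big(6a_j^4+(4N-9)a_j^2-(N-1)\big)=0.$$

By Cauchy–Schwarz, $6\kappa^2+(4N-9)\kappa\le N-1$, and hence $\kappa\le\frac13$.

The numbers $u_j^2$ are proportional to the Gauss–Hermite weights, so $\sum a_j^2u_j^2=\frac12\sum u_j^2$. Also $\|a\|^2=N(N-1)/2$. Since $\zeta$ is odd,

$$
\langle A^{-1}\zeta,\zeta\rangle\le\frac14\|\zeta\|^2+\frac{\langle\zeta,a\rangle^2}{4\|a\|^2}\le\Big(\frac\kappa4+\frac1{8(N-1)}\Big)\sum u_j^4.
$$

Therefore (5.3) gives

$$\frac{6Q}{N\sum u_j^4}\ge N-1-(3N-10)\kappa-\frac{3N}{2(N-1)}\ge\frac73-2>0.\qquad∎$$

**Proof of Theorem 2.** The last assertion is Lemma 5.1. In the rest of the proof, constants may depend on $N,\alpha,b,\sigma_a,\psi$ and $q^*$.

*Step 1: the limit system.* Let $E_1=v_N/\|v_N\|$ and $E_2=x_N\times E_1$. We define coordinates modulo rotations by

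$$
x_i=\exp_{x_N}\big(\varepsilon q_i^1E_1+\varepsilon q_i^2E_2\big),\qquad
v_i=(b+\varepsilon u_i^1)\,R_{x_N\to x_i}\Big(\cos\frac{\varepsilon u_i^2}b\,E_1+\sin\frac{\varepsilon u_i^2}b\,E_2\Big),
$$

with $q_N=0$ and $u_N^2=0$.

Free geodesic motion is a smooth vector field in the variables $(\varepsilon q,\varepsilon u)$, and it vanishes at the origin. Its linearization is the Jacobi equation $\dot q_i=u_i-u_N$, $\dot u_i=(0,-b^2q_i^2)$.

A tangential force with components $\varepsilon(a_i^1,a_i^2)$ adds $(a_i^1,\,a_i^2-a_N^2)+O(\varepsilon)$ to $\dot u_i$, and $O(\varepsilon)$ to $\dot q_i$. For the flocking operator, attraction and repulsion together,

$$
a_i=\frac1N\sum_j\big(\psi(0)(u_j-u_i)+\sigma_a(q_j-q_i)\big)+\sigma_a\sum_{j\ne i}\frac{q_i-q_j}{\|q_i-q_j\|^2}+O(\varepsilon).
$$

The boost adds exactly $\alpha(-u_i^1)_+(1+\varepsilon u_i^1/b)$ to $\dot u_i^1$.

We now subtract the means over $i$ from $q_i$ and from $u_i^2$. This is a linear change of coordinates, after which $\sum q_i=0$ and $\sum u_i^2=0$. Let $\Pi$ denote subtraction of the mean. The system becomes

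$$
\dot q=\Pi u+O(\varepsilon),\qquad
\dot u=-\sigma_a\nabla E_\nu(q)-\psi(0)\Pi u+\alpha\big((-u_i^1)_+,0\big)_i+O(\varepsilon).\tag{5.4}
$$

The errors are $O(\varepsilon)$ in $W^{1,\infty}$ for $q$ near $q^*$ and bounded $u$. Note that $q^*$ has mean zero, because it is critical.

*Step 2: existence.* Write $u_i=\tilde u_i+(s,0)$, with $\tilde u=\Pi u$ and $s\in[-1,1]$. By the contraction principle, the equation $\dot q=0$ determines $\tilde u=\tilde u(q,s)$, with $W^{1,\infty}$ norm $O(\varepsilon)$.

The equation $\Pi\dot u=0$ then reads $\nabla E_\nu(q)=O(\varepsilon)$. Its right side is continuous in $s$ and has Lipschitz constant $O(\varepsilon)$ in $q$. Since the Hessian at $q^*$ is invertible, a second contraction gives a continuous solution $q(s)=q^*+O(\varepsilon)$.

Along this curve, the only remaining component of the vector field is $\dot s=\Gamma(s)$, with $\Gamma$ continuous. We have $\Gamma(-1)=\alpha+O(\varepsilon)>0$.

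The positions on the curve do not lie on a great circle, and the velocities are nonzero. Parallel transport around a nondegenerate spherical triangle fixes no nonzero vector. So, as observed in [6], the dissipation in (2.3) is positive. At $s=1$ the boost is inactive, and hence $\partial_s\mathcal E\cdot\Gamma(1)<0$. Since $\partial_s\mathcal E=\frac\varepsilon N\sum\|v_i\|>0$, we get $\Gamma(1)<0$.

A zero of $\Gamma$ gives an equilibrium $(q^\varepsilon,u^\varepsilon)$ of (5.4), that is, a flight. By (2.3), some agent $i_0$ of this flight has speed strictly less than $b$.

*Step 3: stability.* Let $(\xi,\eta)=(q-q^\varepsilon,u-u^\varepsilon)$ and $\mathcal H=\sigma_a\nabla^2E_\nu(q^*)$. In a sufficiently small neighborhood of the equilibrium,

$$
\dot\xi=\Pi\eta,\qquad\dot\eta=-\mathcal H\xi-\psi(0)\Pi\eta-\alpha\big(\theta_i(t)\eta_i^1,0\big)_i,
$$

up to errors of size $C\varepsilon(\|\xi\|+\|\eta\|)$. Here $0\le\theta_i(t)\le1$ and $\theta_{i_0}=1$. The second components of $\eta$ sum to zero. Hence

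$$\psi(0)\|\Pi\eta\|^2+\alpha(\eta_{i_0}^1)^2\ge c_0\|\eta\|^2,$$

with $c_0>0$ independent of $\varepsilon$. Set

$$\mathcal V=\tfrac12\|\eta\|^2+\tfrac12\langle\mathcal H\xi,\xi\rangle+\delta\langle\xi,\eta\rangle.$$

Since $\mathcal H\xi$ has mean zero,

$$
\dot{\mathcal V}\le-(c_0-\delta)\|\eta\|^2-\delta\langle\mathcal H\xi,\xi\rangle+C\delta\|\xi\|\|\eta\|+C\varepsilon(\|\xi\|^2+\|\eta\|^2).
$$

Choose first $\delta$ and then $\varepsilon$ small. Then $\mathcal V$ is positive definite and decays exponentially. The same estimate applies to every linearization allowed in Definition 1.1, so the flight is stable.

Finally, the frame $\mathcal Q=(x_N,E_1,E_2)\in SO(3)$ satisfies $\dot{\mathcal Q}=\mathcal Q(\omega+\omega_1(t))$. Here $\omega$ is the constant skew matrix of the flight, and $\omega_1$ decays exponentially. Hence $\mathcal Q(t)\exp(-t\omega)$ converges exponentially, and the solution converges to a rotated copy of the flight. ∎

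## 6. Conclusion

The answer to the formation flight problem for (1.1) depends on whether the number of agents or the control law is fixed first. For each $N\ge3$, suitable parameters give an exponentially stable flight that does not lie on a great circle. For a fixed control law with noncritical gain, in each setting of Theorem 1, the stable flights of a sufficiently large ensemble can only be fast single files. The reason is that rigid flight on a sphere shears the formation, while a stable formation with logarithmic repulsion bears a shear of order at most $1/N$.

We have not treated critical gains, or formations of large diameter when $\psi$ is not analytic and $b$ is not small. It also remains open whether the order $1/N$ is sharp, and what motion a large boosted ensemble performs in place of a rigid flight.
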